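# The Algebra of Lightweight Ontologies with Arbitrary Role Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the algebra of lightweight ontologies of Casanova and Magalhães to ontologies with arbitrary role inclusions, that is, to $DL\text{-}Lite^{\mathcal{HN}}_{core}$. The paper first shows that the projection, intersection and difference of finite ontologies may then have no finite axiomatization. The core of the paper proves that, for each of these operations, deciding whether one exists is ExpTime-complete, and computes it in exponential time when it does. The paper then shows that the algebra generates, up to equivalence, exactly the ontologies given by finitely many inclusions and schemes with one linear parameter. Finally, in the absence of role inclusions, it evaluates any expression built with these operations and union in polynomial time, with the fewest possible lightweight constraints.

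## 1 Introduction

In this paper, we show that operations on ontologies, viewed as theories, can be computed exactly even when role hierarchies interact freely with cardinality constraints.

In more detail, Casanova and Magalhães (2018) consider *lightweight ontologies*, which have subset, disjointness and cardinality constraints, but no role inclusions. Their Theorems 3 and 4 compute a finite ontology equivalent to a projection or an intersection. Their Theorem 5 targets only a subset of the difference. Their Theorem 2 states that their minimization procedure preserves equivalence, but not that its output is smallest. They leave more expressive families of ontologies as future work.

Consider a designer who wants to declare that one property is contained in another. This single addition destroys closure: the intersection of two ontologies with three constraints in total may have no finite axiomatization, even in first-order logic. We therefore have to recognize the finite cases and to describe the others. We obtain three results.

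1. *One operation, arbitrary role inclusions.* The projection, intersection or difference of finite ontologies is equivalent to finitely many inclusions and at most one scheme per ordered pair of roles. Whether it has a finite axiomatization is ExpTime-complete, and one is computed in exponential time if it exists (Theorems 1–3).
2. *Arbitrary expressions, arbitrary role inclusions.* Nesting these operations and union produces, up to equivalence, exactly the ontologies given by finitely many inclusions and schemes $(\ge a+bj\ u)\sqsubseteq(\ge c+dj\ v)$, $j\ge0$. Implication and finite axiomatizability remain decidable (Theorem 4).
3. *Arbitrary expressions, no role inclusions.* The value always has a finite axiomatization. One with the minimum number of lightweight inclusions is computed in polynomial time (Theorem 5).

Section 2 fixes the framework and Section 3 gives examples. Section 4 studies implication, and Section 5 presents the procedures and theorems. Sections 6 and 7 discuss earlier work and conclude. The theorems are proved in the appendix.

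## 2 A Formal Framework

### 2.1 Basic Concepts

A *vocabulary* is a finite set of *classes* and *properties*. A *role* is a property $P$ or its inverse $P^-$, with $(P^-)^-=P$. A *counter* is a class or a role. Interpretations are the usual ones and may be infinite.

At an individual, the *degree* $\#p$ of a role $p$ is the number of $p$-successors, with every infinite cardinal written $\infty$. The degree $\#A$ of a class is 1 if the individual belongs to $A$, and 0 otherwise.

A *basic concept* $(\ge n\ u)$, with $n\ge1$, holds where $\#u\ge n$. If $u$ is a class, we require $n=1$ and write just $u$. We write $\exists p$ for $(\ge1\ p)$. Numbers are written in binary.

An *inclusion* has one of three forms, where $e,f$ are basic concepts and $p,q$ are roles:

- a *positive* inclusion $e\sqsubseteq f$;
- a *negative* inclusion $e\sqsubseteq\neg f$, with $e\sqsubseteq\bot$ standing for $e\sqsubseteq\neg e$;
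- a *role inclusion* $p\sqsubseteq q$.

The first two forms are *lightweight*. All three make up $DL\text{-}Lite^{\mathcal{HN}}_{core}$ (Artale et al., 2009).

An *ontology* $(V,\Sigma)$ consists of a vocabulary and a set of inclusions in it, and is *finite* if $\Sigma$ is. Ontologies are *equivalent* if they imply each other. An ontology is *finitely axiomatizable* if it is equivalent to a finite one in the same vocabulary.

Let $\Sigma^{\le n}$ be the set of members of $\Sigma$ with no number above $n$. By compactness, $\Sigma$ is finitely axiomatizable iff $\Sigma^{\le n}\models\Sigma$ for some $n$, iff $\Sigma$ is equivalent to a first-order sentence.

### 2.2 The Ontology Operations

**Definition 1** (Casanova and Magalhães, 2018): Let $O_i=(V_i,\Sigma_i)$, for $i=1,2$, and let $W\subseteq V_1$.

(i) The *projection* $\pi[W](O_1)$ consists of the inclusions in $W$ implied by $\Sigma_1$.

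(ii) The *union* $O_1\cup O_2$ is $(V_1\cup V_2,\Sigma_1\cup\Sigma_2)$.

(iii) The *intersection* $O_1\cap O_2$ consists of the inclusions in $V_1\cap V_2$ implied by each of $\Sigma_1$ and $\Sigma_2$.

(iv) The *difference* $O_1-O_2$ consists of the inclusions in $V_1$ implied by $\Sigma_1$ but not by $\Sigma_2$. □

An *expression* is built from finite ontologies with these operations. We leave aside their fifth operation, deprecation, which simply edits a list of constraints.

As in Section 5.1 of their paper, to compute an operation is to return an equivalent ontology. We apply this standard to difference as well. The output then has the same consequences as the set in (iv), and these may include consequences of $\Sigma_2$. Their Theorem 5 aims instead at a subset that avoids such consequences.

### 2.3 Linear Ontologies

**Definition 2:** A *scheme* is a set of inclusions, called its *instances*, of the form
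$$\{(\ge a+bj\ u)\sqsubseteq(\ge c+dj\ v) : j\ge0\},$$
with integers $a,c\ge1$ and $b,d\ge0$. An ontology is *linear* if it is given by finitely many inclusions and schemes. □

## 3 Examples of the Operations

**Example 1** (Intersection): Let $p$ and $q$ be roles built on two different properties, which form the vocabulary. Let
$$\Sigma_1=\{p\sqsubseteq q\},\qquad \Sigma_2=\{(\ge2\ p)\sqsubseteq\bot,\ \exists p\sqsubseteq\exists q\}.$$
Both imply the scheme $(\ge n\ p)\sqsubseteq(\ge n\ q)$, $n\ge1$, which says that $\#p\le\#q$ everywhere. We claim that the intersection is equivalent to this scheme.

All finite degrees with $\#p\le\#q$ and $\#p^-\le\#q^-$ occur in models of $\Sigma_1$. Hence its non-valid consequences are $p\sqsubseteq q$, the inclusions $(\ge n\ p)\sqsubseteq(\ge m\ q)$ with $m\le n$, and their analogues for $p^-$ and $q^-$.

Now let $n$ individuals share one $p$-successor and a different $q$-successor. This model of $\Sigma_2$ refutes both role inclusions and $(\ge n\ p^-)\sqsubseteq(\ge m\ q^-)$, which proves the claim.

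An individual with $\#p=n+1$ and $\#q=n$ shows that the first $n$ instances do not imply the scheme. So the intersection is not finitely axiomatizable. □

**Example 2** (Projection and difference): Read $P$, $S$ and $Q$ as "has musician", "has manager" and "has member", and let
$$\Theta=\{P\sqsubseteq Q,\ S\sqsubseteq Q,\ \exists P\sqsubseteq\exists S,\ \exists P^-\sqsubseteq\neg\exists S^-\}.$$
Although $\Theta$ has no number above 1, it implies $(\ge n\ P)\sqsubseteq(\ge n+1\ Q)$ for all $n\ge1$. The argument used for Theorem 3 shows that neither its projection onto $\{P,Q\}$ nor its difference with $\{P\sqsubseteq Q\}$ is finitely axiomatizable. □

## 4 A Decision Procedure for Inclusions

### 4.1 Stars

**Definition 3:** A *type* is a nonempty set $t$ of roles, and $t^-=\{p^-:p\in t\}$. A *star* consists of a set of classes and a multiset of types, called its *edges*, with multiplicities in $\mathbb N\cup\{\infty\}$. In a star, $\#p$ counts the edges that contain $p$, and $\#A$ indicates whether $A$ is one of its classes. Its *profile* is the vector of all its degrees. □

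A star *satisfies* a lightweight inclusion if its profile does. It satisfies $p\sqsubseteq q$ if every edge containing $p$ contains $q$.

The star of an individual $x$ has the classes of $x$ and, for each $y$, the edge formed by the roles that relate $x$ to $y$, if there are any. An interpretation is a model of $\Sigma$ iff all its stars satisfy $\Sigma$. A star is *realized* for $\Sigma$ if it occurs in a model of $\Sigma$.

**Definition 4:** A set $E$ of types is *supported* for $\Sigma$ if, for each $t\in E$, some star satisfies $\Sigma$, has all its edges in $E$, and has an edge $t^-$. The union of all supported sets, which is supported, is denoted $E(\Sigma)$. □

**Proposition 1:** For any $\Sigma$, finite or not, a star is realized iff it satisfies $\Sigma$ and all its edges are in $E(\Sigma)$.

**Proof.** The types occurring in a model form a supported set, which gives one direction.

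Conversely, build a tree with the given star at its root. For each unused edge $t$ of a node $x$, create a child $y$ related to $x$ so that exactly the roles in $t$ hold of $(x,y)$. Give $y$ the star that Definition 4 provides for $t$, and regard one of its edges $t^-$ as used. In the limit every node has its assigned star, so the tree is a model. □

### 4.2 The Consequences of a Finite Ontology

In this section, $\Sigma$ is finite, $N\ge1$ bounds its numbers, and $k\ge2$ bounds the number of counters. Put
$$M=kN,\qquad L=2M+1.$$
A star is *reduced* if it has at most $M$ edges. A type in $E(\Sigma)$ is *free* for a realized star if all its roles have degree at least $N$ there. By Proposition 1, adding free edges keeps a star realized.

**Proposition 2:** Every realized star arises from a reduced realized star by adding free edges.

**Proof.** For each role $p$, mark $\min(\#p,N)$ edges containing $p$. Delete the unmarked edges. No value $\min(\#p,N)$ changes, so the remaining star is realized. The roles of a deleted edge had degree above $N$, so that edge is free. □

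**Proposition 3:** There is a procedure, **Implies**, that decides $\Sigma\models\sigma$, for $\sigma$ with numbers at most $N$, in time polynomial in the size of $\Sigma$ and in $(kN)^k$.

**Proof.** Start with the set $E$ of the types that respect the role inclusions. There are at most $2^k$. Delete types that fail Definition 4 until none fails. This yields $E(\Sigma)$.

By the marking argument, each test need only consider stars with one edge $t^-$ and at most $M$ further edges. Their profiles, at most $(M+2)^k$, can be listed by adding one edge at a time.

A role inclusion is implied iff all types in $E(\Sigma)$ respect it. A lightweight $\sigma$ is implied iff it holds in the profiles of all reduced realized stars, which are listed in the same way. □

For counters $u,v$, let $\mu^\Sigma_{uv}(n)$ be the least $\#v$ in a realized star with $\#u\ge n$, and $\infty$ if there is no such star. Then
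$$\Sigma\models(\ge n\ u)\sqsubseteq(\ge m\ v)\quad\text{iff}\quad m\le\mu^\Sigma_{uv}(n).$$

A *tail* is one of the following functions of $n\ge L$: a constant in $[0,M]$, a *shift* $n+c$ with $|c|\le M$, or the constant $\infty$. Shifts exceed $M$. So, of two distinct tails, one is strictly below the other everywhere.

**Proposition 4:**

(i) If $(\ge n\ u)$ is satisfiable under $\Sigma$, then $\mu^\Sigma_{uv}(n)\le n+M$.

(ii) If $u$ is a role, the restriction of $\mu^\Sigma_{uv}$ to $n\ge L$ is a tail.

(iii) A negative consequence of $\Sigma$ remains a consequence when its numbers above $M+1$ are lowered to $M+1$.

**Proof.** (i) Reduce a realized star with $\#u\ge n$, and put back at most $n$ deleted edges.

(ii) Fix a reduced realized star, with degrees $a$ for $u$ and $b$ for $v$. Add free edges so as to reach $\#u\ge n\ge L$. The least attainable $\#v$ is:

- $\infty$, if no free type contains $u$;
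- $b$, if some free type contains $u$ but not $v$;
- $n+b-a$, otherwise.

By Proposition 2, $\mu^\Sigma_{uv}$ is the minimum of these tails, and hence is a tail.

(iii) Take a realized star violating the lowered inclusion. Each role of degree above $M$ lies in an edge deleted in Proposition 2. Adding infinitely many copies of those edges gives a realized star violating the original inclusion. □

## 5 Implementation of the Operations

### 5.1 Projection, Intersection and Difference

Let $(W,T)$ be the projection of a finite ontology, or the intersection or difference of two finite ontologies. Let $k$ and $N$ be bounds for the inputs taken together, define $M$ and $L$ as above, and put $K=3M+1$. Membership in $T$ is tested with **Implies**.

Procedure **Describe** has three steps:

(1) Compute $\Gamma=T^{\le K}$.

(2) For all roles $p,q$ of $W$ and all integers $c$ with $|c|\le M$, select the scheme
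$$(\ge n\ p)\sqsubseteq(\ge n+c\ q),\qquad n\ge L,$$
if $T$ contains $(\ge L\ p)\sqsubseteq(\ge L+c\ q)$ but not $(\ge L\ p)\sqsubseteq(\ge L+c+1\ q)$.

(3) Return $\Gamma$ and the selected schemes.

**Theorem 1** (Correctness of **Describe**): The output is equivalent to $T$ and has at most one scheme per ordered pair of roles. It is computed in time polynomial in the input size and in $(kN)^k$.

Let $\Gamma_n$ consist of $\Gamma$ and the instances of the selected schemes whose left-hand number is at most $n$. Procedure **Axiomatize** continues as follows:

(1) Put $B=K(2k+1)^{k+1}$ and $L'=2k(B+M)+1$.

(2) If $\Gamma_B\models\Gamma_{L'}$, return $(W,\Gamma_B)$. Otherwise, report failure.

**Theorem 2** (Correctness of **Axiomatize**): If $T$ is finitely axiomatizable, the procedure returns a finite equivalent ontology. Otherwise, it reports failure. It runs in time polynomial in the input size and in $(kN)^{k^2}$, hence in exponential time.

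**Theorem 3** (Lower bounds):

(i) For each of projection, intersection and difference of finite ontologies, finite axiomatizability of the result is ExpTime-complete. Hardness holds for inputs with no number above 3.

(ii) For each $N\ge2$, some ontology of size $O(\log N)$ has a finitely axiomatizable projection that needs at least $N-1$ inclusions.

### 5.2 Arbitrary Expressions

One operation only produces schemes of slope 1. Nested operations produce all schemes, and nothing more is needed.

**Theorem 4** (Closure):

(i) The value of any expression is equivalent to a linear ontology, which can be computed.

(ii) It is decidable whether this value implies a given inclusion, and whether it is finitely axiomatizable. A finite axiomatization can be computed when one exists.

(iii) Every linear ontology with vocabulary $V$ is equivalent to an expression
$$\pi[V]\big(O_0\cup(O_1\cap O_1')\cup\dots\cup(O_h\cap O_h')\big)$$
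in which all $O_i$ and $O_i'$ are finite.

The decision procedure also covers the Krom, Horn and Boolean concept inclusions of Artale et al. (2009).

**Corollary 1:** For expressions without difference, Theorem 4(ii) also holds when ontologies and their consequences are taken in $DL\text{-}Lite^{\mathcal{HN}}_\alpha$, for $\alpha\in\{krom,horn,bool\}$.

### 5.3 Expressions without Role Inclusions

Suppose that all input inclusions are lightweight. Let $X$ consist of the classes, the concepts $\exists p$ for all roles $p$, and the basic concepts occurring in the inputs. A lightweight inclusion is *over $X$* if its basic concepts are in $X$.

Procedure **Evaluate** works bottom-up and keeps, at each operation, only the inclusions of the result that are over $X$. Let $\Sigma$ be the final set, and restrict $X$ to the final vocabulary.

A *block* is a maximal set of satisfiable members of $X$ that are equivalent under $\Sigma$. Blocks are ordered by implied inclusion. Unordered pairs of blocks are ordered componentwise, under either matching. The members of a block with a given counter form a *chain*, whose *weakest* member has the smallest number and whose *strongest* member has the largest.

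**Evaluate** returns four groups of inclusions:

(1) An inclusion $e\sqsubseteq\bot$ for each of the following concepts $e$:
- each unsatisfiable class;
- each unsatisfiable $\exists P$, with $P$ a property;
- for each role $p$ with $\exists p$ satisfiable, the weakest unsatisfiable member of $X$ with counter $p$, if there is one.

(2) For each block with at least two members, list its chains cyclically. Take one inclusion from the weakest member of each chain to the strongest member of the next.

(3) For each block and each block immediately above it, take one inclusion from a member of the first to a member of the second, unless some such inclusion is valid.

(4) For each maximal pair of disjoint blocks, take one negative inclusion between their members.

**Theorem 5** (Correctness of **Evaluate**): For any expression whose inputs have no role inclusions, **Evaluate** runs in polynomial time and returns a finite lightweight ontology equivalent to its value. No equivalent set of lightweight inclusions in the same vocabulary has fewer members. The same holds if Definition 1 is restricted to lightweight consequences.

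The minimization procedure of Casanova and Magalhães lacks this optimality. On $\{\exists P\sqsubseteq\bot\}$, it outputs both $\exists P\sqsubseteq\bot$ and $\exists P^-\sqsubseteq\bot$.

## 6 Related Work

The closest work is that of Casanova and Magalhães (2018), from which we take the operations. It rests on the constraint graphs of Casanova et al. (2010), whose path criterion we reprove for Theorem 5.

Projection is a form of forgetting, or uniform interpolation, surveyed by Jung et al. (2025). Wang et al. (2010) study forgetting in DL-Lite. Kontchakov et al. (2010) study logical difference and establish uniform interpolation for Horn and Boolean DL-Lite with number restrictions, but without role inclusions.

Existence of uniform interpolants is ExpTime-complete for $\mathcal{EL}$ (Lutz et al., 2012) and 2ExpTime-complete for $\mathcal{ALC}$ (Lutz and Wolter, 2011). We share with the latter the strategy of bounding the truncation that has to be tested. There the obstacle is unbounded nesting depth, whereas here it is unbounded numbers.

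Zhao and Schmidt (2017) give a practical role forgetting method for an expressive logic with number restrictions and role inclusions. Bötcher et al. (2019) construct infinite approximations of ontologies in weaker logics. We know of no earlier decision procedure or closure theorem for our operations in $DL\text{-}Lite^{\mathcal{HN}}_{core}$.

Several tools are borrowed. Artale et al. (2009) prove that satisfiability is ExpTime-complete for this logic and tractable without role inclusions. The idea of simulating conjunction and disjunction with subroles and counting is theirs. Stars are a simple form of the star-types used for two-variable logic with counting (Pratt-Hartmann, 2005), and Proposition 3 is standard type elimination. Arithmetic constraints on successors appear as primitives in Baader (2017), whereas here they arise from the operations. The minimization adapts transitive reduction (Aho et al., 1972) and 2-CNF minimization (see Hemaspaandra and Schnoor, 2011).

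## 7 Conclusions

We determined the closure of finite ontologies with arbitrary role hierarchies under projection, union, intersection and difference. For a single operation, we settled the complexity of finite axiomatizability. For nested expressions with role inclusions we proved only decidability, and the exact complexity remains open. Our guarantee of a minimum number of constraints is limited to ontologies without role inclusions.

## Appendix

### Proof of Theorem 1

Call an input *positive*, unless it is the second argument of a difference. Thus $T$ consists of the inclusions in $W$ implied by every positive input and by no other input. This gives:

(∗) If $\sigma\in T$, and $\sigma'$ is an inclusion in $W$ that implies $\sigma$ and follows from every positive input, then $\sigma'\in T$.

We take stars over the union of the input vocabularies. Fix counters $u,v$ of $W$. Let $\mu$ be the minimum of $\mu^\Sigma_{uv}$ over the positive inputs. Let $\nu=\mu^{\Sigma_2}_{uv}$ for a difference, and $\nu=0$ otherwise. Then
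$$(\ge n\ u)\sqsubseteq(\ge m\ v)\in T\quad\text{iff}\quad\nu(n)<m\le\mu(n).$$

If $u$ is a role, $\mu$ and $\nu$ are tails on $n\ge L$. Step (2) selects $c$ exactly when $\nu(L)<\mu(L)=L+c$. By the ordering of tails, this means that $\mu$ is the shift $n+c$ and that $\nu<\mu$ on all $n\ge L$. So $c$ is unique and every selected instance is in $T$.

It remains to derive each $\sigma\in T$ from the output.

*Case 1: $\sigma$ is a role inclusion.* Then $\sigma\in\Gamma$.

*Case 2: $\sigma$ is negative.* By Proposition 4(iii) and (∗), it follows from a member of $\Gamma$.

*Case 3: $\sigma$ is $(\ge n\ u)\sqsubseteq(\ge m\ v)$.*

- If $\mu(n)=\infty$, then $(\ge n\ u)\sqsubseteq\bot$ is in $T$, by Proposition 4(i) and (∗). Apply Case 2.
- If $\mu(n)<\infty$ and $n\le L$, then $m\le n+M\le K$, so $\sigma\in\Gamma$.
- If $n>L$ and the tail of $\mu$ is a finite constant, then (∗) puts $(\ge L\ u)\sqsubseteq(\ge m\ v)$ in $\Gamma$, and this implies $\sigma$.
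- If $n>L$ and the tail of $\mu$ is a shift, then its scheme is selected, because $\nu(n)<\mu(n)$. The instance for $n$ implies $\sigma$.

The procedure makes $(kN)^{O(1)}$ calls to **Implies**, with numbers at most $K+1$. Proposition 3 gives the time bound. □

### Proof of Theorem 2

Let $\Gamma_\infty$ be the output of **Describe**. We work in the vocabulary $W$.

**Step 1: $\Gamma_B\models\Gamma_{L'}$ iff $\Gamma_B\models\Gamma_\infty$.**

Only the forward direction needs proof. The numbers of $\Gamma_B$ are at most $B+M$. So Proposition 4 applies to it with $M'=k(B+M)$ and $L'=2M'+1$.

For a selected scheme with parameters $p,q,c$, we have
$$\mu^{\Gamma_B}_{pq}(L')\ge L'+c>M'.$$
Hence the tail of this function is $\infty$ or a shift $n+c'$ with $c'\ge c$. All instances beyond $L'$ follow.

**Step 2: Inflating stars.**

Fix $B'\ge B$ and put $H=B'+M$. Let $\alpha$ be a star satisfying $\Gamma_B$. Among the $k+1$ disjoint intervals
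$$(\lambda,(2k+1)\lambda],\qquad \lambda=K(2k+1)^i,\quad 0\le i\le k,$$
choose one that contains no degree of $\alpha$.

Call a role *large* if its degree exceeds $\lambda$, and hence exceeds $(2k+1)\lambda$. Call an edge *heavy* if all its roles are large. At most $k\lambda$ edges are not heavy, so every large role lies in a heavy edge.

An *inflation* of $\alpha$ adds copies of heavy edges so that every large role gains at least $H$ edges. We claim that every inflation satisfies $\Gamma_{B'}$.

It satisfies $\Gamma$, since it has no new types and only degrees above $K$ change. Now consider a scheme with parameters $p,q,c$.

- Suppose $p$ is not large. Its degree stays at most $\lambda\le B$, so the instances whose left side holds are in $\Gamma_B$. They remain true, since no degree decreases.
- Suppose $p$ is large. The instance for $n=(2k+1)\lambda\le B$ gives $\#q\ge(2k+1)\lambda-M>\lambda$ in $\alpha$. So $q$ is large, and its new degree is at least $H\ge B'+c$.

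This proves the claim. Inflating the stars of Definition 4 shows that $E(\Gamma_B)$ is supported for $\Gamma_{B'}$. By Proposition 1, every inflation of a star realized for $\Gamma_B$ is realized for $\Gamma_{B'}$.

**Step 3: If $\Gamma_B\not\models\Gamma_\infty$, then $\Gamma_{B'}\not\models\Gamma_\infty$ for every $B'\ge B$.**

Let $\alpha$ be realized for $\Gamma_B$ and violate a scheme with parameters $p,q,c$. Violation means that $\#p\ge L$, that $\#q$ is finite, and that $\#q<\#p+c$. We find an inflation that still violates the scheme.

*Case 1: Some heavy edge contains $p$ but not $q$.* Add infinitely many copies of that edge, and $H$ copies of every other heavy type. Then $\#p=\infty$, while $\#q$ stays finite.

*Case 2: No heavy edge contains $p$ but not $q$.* Let $\delta$ count the edges containing $p$ but not $q$. Then $\delta\le k\lambda$, and $\#p$ is finite. Call an edge *bad* if it contains $q$ but not $p$. The number of bad edges is
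$$\delta+\#q-\#p<k\lambda+M\le(k+1)\lambda.$$
Thus fewer than $(2k+1)\lambda$ edges are bad or not heavy. Every large role therefore lies in a heavy edge that is not bad. Add $H$ copies of one such edge for each large role. Then $\#q$ stays finite and $\#q-\#p$ does not increase.

**Step 4: Conclusion.**

By compactness, $T$ is finitely axiomatizable iff some $\Gamma_{B'}$ implies $\Gamma_\infty$. By Steps 1 and 3, this holds iff the test of the procedure succeeds, and then $\Gamma_B$ is equivalent to $T$.

The sets and numbers involved are bounded by $(kN)^{O(k)}$. Proposition 3 gives the time bound. □

### Auxiliary Constraints

The next two proofs use conjunctions, disjunctions, and inequalities between degrees that are required at every individual. Like inclusions, these constraints are unaffected by adding *isolated* individuals, whose degrees are all 0.

A set $\Phi$ *simulates* a constraint $\varphi$ if $\Phi\models\varphi$, and every model of $\varphi$ becomes a model of $\Phi$ by adding isolated individuals and then interpreting some fresh properties. In any set of constraints, replacing $\varphi$ by $\Phi$ preserves the implied inclusions in the old vocabulary.

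For fresh properties $S,S_0,\dots,S_h$, let $\Delta_h$ consist of $S_i\sqsubseteq S$ for $1\le i\le h$, and $\exists S_i^-\sqsubseteq\neg\exists S_j^-$ for $1\le i<j\le h$.

**Proposition 5:** Each constraint on the left is simulated by the set on the right, where $1\le i\le h$.

| | Constraint | Simulating set |
|---|---|---|
| (a) | $e_1\sqcap\dots\sqcap e_h\sqsubseteq f$ | $\Delta_h$; $e_i\sqsubseteq\exists S_i$; $(\ge h\ S)\sqsubseteq f$ |
| (b) | $e\sqsubseteq f_1\sqcup\dots\sqcup f_h$ | $\Delta_h$; $S_0\sqsubseteq S$; $e\sqsubseteq\exists S_0^-$; $\exists S_0\sqsubseteq\exists S_i$; $(\ge h+1\ S)\sqsubseteq\bot$; $e\sqcap\exists S_i^-\sqsubseteq f_i$ |
| (c) | $\#p_1+\dots+\#p_h\le\#q$ | $\Delta_h$; $\#p_i\le\#S_i$; $\#S\le\#q$ |
| (d) | $\#p\le\#q_1+\dots+\#q_h$ | $\Delta_h$; $\#p\le\#S$; $\#S_i\le\#q_i$; $(\ge2\ S^-)\sqsubseteq\bot$; $\exists S^-\sqsubseteq\exists S_1^-\sqcup\dots\sqcup\exists S_h^-$ |

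**Proof.** We first check the implications. The set $\Delta_h$ implies $\#S\ge\#S_1+\dots+\#S_h$, which settles (a) and (c).

In (b), an instance $y$ of $e$ has an $S_0$-predecessor. That predecessor has exactly $h$ successors under $S$, one for each of $S_1,\dots,S_h$. Since $y$ is among them, $y$ is in some $f_i$.

In (d), let $(x,y)$ be in $S$. Then $y$ has an $S_i$-predecessor for some $i$, and it must be $x$. So $S$ is the union of the $S_i$, and the inequality follows.

We now extend a model of the left-hand constraint, always taking $S$ to be the union of the $S_i$.

- In (a), give each instance of $e_i$ one new $S_i$-successor.
- In (b), for each instance $y$ of $e$, choose $i$ with $y$ in $f_i$. Create an individual with $y$ as its $S_0$- and $S_i$-successor, and with a new $S_j$-successor for each other $j\ge1$.
- In (c), give each old individual $\#p_i$ new $S_i$-successors.
- In (d), give each old individual $\#q_i$ new $S_i$-successors. □

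### Proof of Theorem 3

The upper bound in (i) is Theorem 2.

**Step 1: Class satisfiability is ExpTime-hard with numbers at most 3.**

This is a variant of the lower bound of Artale et al. (2009), which we prove in the form needed. Concept satisfiability under general $\mathcal{ALC}$ ontologies is ExpTime-hard (Schild, 1991). After naming subconcepts in negation normal form, the concept is a class $A$, and the axioms have the following forms, for classes $C,D,D'$:
$$\top\sqsubseteq C,\quad C\sqsubseteq D,\quad C\sqsubseteq\neg D,\quad C\sqsubseteq D\sqcup D',\quad C\sqsubseteq\exists R.D,\quad C\sqsubseteq\forall R.D.$$

Replace $\top$ by a fresh class $U$, and add $A\sqsubseteq U$. Replace each $C\sqsubseteq\exists R.D$, using a fresh property $F$, by
$$C\sqsubseteq\exists F,\quad(\ge2\ F)\sqsubseteq\bot,\quad\exists F^-\sqsubseteq D,\quad\exists F^-\sqsubseteq U.$$
Replace each $C'\sqsubseteq\forall R.D'$ by the following, for every $F$ introduced for $R$ and with a fresh $F'$ each time:
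$$F'\sqsubseteq F,\quad C'\sqcap\exists F\sqsubseteq\exists F',\quad\exists F'^-\sqsubseteq D'.$$

A model of the old axioms gives a model of the new ones: let $U$ be the domain, let $F$ choose witnesses, and let $F'$ restrict $F$ to sources in $C'$. Conversely, given a new model with $A$ nonempty, restrict it to $U$ and let $R$ be the union of its properties $F$.

Proposition 5(b) and (a), with $h=2$, now give a finite set $\Sigma$ of inclusions with numbers at most 3. The construction is polynomial and preserves the satisfiability of $A$.

Take fresh $P,Q,S$, and let $\Theta$ be as in Example 2. Put
$$\Sigma^+=\Sigma\cup\{\exists P\sqsubseteq A\},\qquad\Lambda=\{(\ge2\ P)\sqsubseteq\bot,\ \exists P\sqsubseteq\exists Q\}.$$
Regarding each set as an ontology in its own symbols, apply Definition 1 to obtain
$$T_1=\pi[\{P,Q\}](\Sigma^+\cup\Theta),\quad T_2=\{P\sqsubseteq Q\}\cap(\Sigma^+\cup\Lambda),\quad T_3=(\Sigma^+\cup\Theta)-\{P\sqsubseteq Q\}.$$
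We show that each $T_i$ is finitely axiomatizable iff $A$ is unsatisfiable under $\Sigma$.

**Step 2: Suppose that $A$ is unsatisfiable.**

Then $\Sigma^+\models\exists P\sqsubseteq\bot$.

- $T_1$ is equivalent to $\{\exists P\sqsubseteq\bot\}$, since $Q$ may be arbitrary when all other symbols are empty.
- $T_2$ is equivalent to $\{P\sqsubseteq Q\}$.
- $T_3$ contains $\exists P\sqsubseteq\bot$, so it implies $P\sqsubseteq Q$ and every removed inclusion. Hence it is equivalent to $\Sigma^+\cup\Theta$.

**Step 3: Suppose that $A$ is satisfiable.**

Any interpretation of $P,Q,S$ extends to a model of $\Sigma^+$: identify each individual with an instance of $A$ in its own copy of a model of $\Sigma$. In particular, $\Sigma^+\cup\Lambda\not\models P\sqsubseteq Q$. Hence neither $T_2$ nor $T_3$ contains $P\sqsubseteq Q$ or $P^-\sqsubseteq Q^-$.

Fix $n\ge1$. Take individuals $x_0,\dots,x_n,y_0,\dots,y_n,z$. Put all $(x_i,y_j)$ in $P$ and $Q$, and all $(x_i,z)$ in $S$ and $Q$. Add a disjoint primed copy, and extend the result as above. This is a model of $\Sigma^+\cup\Theta$, and therefore of all three $T_i$.

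For $T_1$, remove $(x_0,z)$ from $Q$. The altered degrees are at least $n$ before and after, and role inclusions in $\{P,Q\}$ are preserved. So $T_1^{\le n}$ still holds. But $x_0$ violates $(\ge n+1\ P)\sqsubseteq(\ge n+2\ Q)$, which is in $T_1$.

For $T_2$ and $T_3$, instead add $(x_0,y_0')$ and $(x_0,y_1')$ to $P$. Again only degrees of at least $n$ change. Since $(x_0,y_0)$ has type $\{P,Q\}$, the only role inclusions that become false are $P\sqsubseteq Q$ and $P^-\sqsubseteq Q^-$. So $T_2^{\le n}$ and $T_3^{\le n}$ still hold.

Now $x_0$ has $\#P=n+3$ and $\#Q=n+2$. It violates $(\ge n+3\ P)\sqsubseteq(\ge n+3\ Q)$, which is in $T_2$, and $(\ge n+3\ P)\sqsubseteq(\ge n+4\ Q)$, which is in $T_3$.

As $n$ was arbitrary, no $T_i$ is finitely axiomatizable. This proves (i).

**Step 4: Proof of (ii).**

Project
$$\{P\sqsubseteq S,\ Q\sqsubseteq S,\ \exists P^-\sqsubseteq\neg\exists Q^-,\ (\ge N\ S)\sqsubseteq\bot\}$$
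onto $\{P,Q\}$. The result is axiomatized by $\exists P^-\sqsubseteq\neg\exists Q^-$, $(\ge N\ P)\sqsubseteq\bot$, $(\ge N\ Q)\sqsubseteq\bot$, and $(\ge i\ P)\sqsubseteq\neg(\ge N-i\ Q)$ for $0<i<N$. Indeed, these are consequences, and any model of them extends by $S=P\cup Q$.

For $0<i<N$, consider a root with $i$ leaves under $P$ and $N-i$ other leaves under $Q$. Any axiomatization has a member $\sigma_i$ that fails here. The stars of the leaves and the types of all edges occur in models. So $\sigma_i$ is lightweight and fails at the root.

Removing any leaf gives a model. Therefore the two basic concepts of $\sigma_i$ are $(\ge i\ P)$ and $(\ge N-i\ Q)$, and the $N-1$ inclusions $\sigma_i$ are distinct. □

### Proof of Theorem 4 and Corollary 1

We use two classical facts. Presburger arithmetic is decidable. Moreover, a subset of $\mathbb N^2$ definable in it is, effectively, a finite union of *linear sets*, each formed by adding to a base vector all nonnegative integer combinations of finitely many period vectors (Ginsburg and Spanier, 1966).

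Call a set of inclusions *definable* if it is given by a list of role inclusions and by Presburger formulas for the pairs of numbers that occur, one formula for each pair of counters and each lightweight form.

A star is a finite tuple over $\mathbb N\cup\{\infty\}$, and $\infty$ can be encoded by a flag. For definable $\Sigma$, the statement "this star satisfies $\Sigma$" is thus a Presburger formula. So is "$E$ is supported", for each of the finitely many sets $E$ of types.

By Proposition 1, "this star is realized" is a finite disjunction over $E$. Hence the set of consequences of $\Sigma$ is effectively definable. The operations take restrictions and Boolean combinations of such sets. By induction, the value $T$ of every expression is effectively definable.

*(i)* Decompose each set of pairs of numbers into linear sets with nonzero periods. For negative inclusions, or when there are no periods, the base inclusion implies all those of its linear set. Otherwise, consider positive inclusions with periods $(b_i,d_i)$.

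If some $b_i=0$, the scheme formed by the base and that period implies them all.

If all $b_i>0$, let $(b_1,d_1)$ have the greatest slope $d_i/b_i$. Replacing $b_1$ copies of period $i$ by $b_i$ copies of period 1 preserves the left number and does not decrease the right number. So it suffices to keep the inclusions that use every other period fewer than $b_1$ times. They form finitely many schemes with period $(b_1,d_1)$.

*(ii)* Implication is now expressed by a Presburger sentence. The construction also applies to $T^{\le n}$ with $n$ as a free variable. So there is a formula $\psi(n)$ saying that every star realized for $T^{\le n}$ satisfies $T$. Decide $\exists n\,\psi(n)$. If it is true, search for a witness $n$ and list $T^{\le n}$.

*Corollary 1.* Each Krom, Horn or Boolean concept inclusion is equivalent to finitely many clauses of the same logic, in the same symbols. Basic concepts with a common counter are comparable. So each counter need occur at most once positively and once negatively in a clause. There are thus finitely many clause forms, each with a tuple of numbers. Proposition 1 and the proof of (ii) apply unchanged to these forms.

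*(iii)* We simulate each scheme $(\ge a+bj\ u)\sqsubseteq(\ge c+dj\ v)$, using fresh properties $F,G,J$.

*Case 1: $d=0$.* The scheme is equivalent to its first instance.

*Case 2: $d>0$ and $b=0$.* The scheme says that $\#u\ge a$ forces $\#v=\infty$. Use
$$(\ge a\ u)\sqsubseteq\exists F,\qquad\#F+\#F\le\#F,\qquad\#F\le\#v.$$
These imply the scheme, since $\#F$ must be 0 or $\infty$. To extend a model, give infinitely many new $F$-successors to each instance of $(\ge a\ u)$.

*Case 3: $b,d>0$.* Use
$$(\ge a+b\ F)\sqsubseteq\bot,\quad\#u\le\#F+b\,\#J,\quad(\ge a\ u)\sqsubseteq(\ge c\ G),\quad\#G+d\,\#J\le\#v,$$
where multiples are repeated sums. If $\#u\ge a+bj$, the first two constraints give $\#J\ge j$. The last two then give $\#v\ge c+dj$.

To extend a model of the scheme, give each old individual $a+b-1$ new $F$-successors. If $\#u\ge a$, also give it $c$ new $G$-successors and $\lfloor(\#u-a)/b\rfloor$ new $J$-successors, infinitely many when $\#u=\infty$. The last inequality then follows from the scheme.

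Now apply Proposition 5(c), (d), (b) and (a), in this order, to the sums, disjunctions and conjunctions. What remains is a finite ontology $O_0$, in the whole extended vocabulary, and finitely many comparisons $\#p\le\#q$ between roles built on different properties.

By Example 1, each comparison is equivalent to an intersection $O_i\cap O_i'$ of finite ontologies. Simulation preserves the implied inclusions in $V$. So the projection of the union onto $V$ is equivalent to the given ontology. □

### Proof of Theorem 5

**Step 1: Profiles.**

Let $\Sigma$ be any lightweight set. Splitting the edges of a star into singletons preserves its profile. Also, $\exists p$ is satisfiable iff $\exists p^-$ is. Hence the types $\{p\}$ with $\exists p$ satisfiable form a supported set. Proposition 1 gives:

(†) A profile is realized iff it satisfies $\Sigma$ and has $\#p=0$ whenever $\exists p$ is unsatisfiable. It is then realized by a star with singleton edges.

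**Step 2: Rounding.**

For a basic concept $e$, let $e^\downarrow$ be obtained by rounding its number down to the nearest one that occurs in $X$ with the same counter. Define $e^\uparrow$ by rounding up, with $e^\uparrow=\bot$ if this is impossible. For a non-valid inclusion $\sigma$, define $\sigma^*$ as follows.

| $\sigma$ | $\sigma^*$ |
|---|---|
| $e\sqsubseteq f$ | $e^\downarrow\sqsubseteq f^\uparrow$ |
| $e\sqsubseteq\neg f$ | $e^\downarrow\sqsubseteq\neg f^\downarrow$ |
| $p\sqsubseteq q$ | $\exists p\sqsubseteq\bot$ |

Then $\sigma^*$ is over $X$, uses no new symbols, and implies $\sigma$. We claim that every set $\Sigma$ over $X$ that implies $\sigma$ also implies $\sigma^*$.

For role inclusions, this follows from the singleton edges in (†). Otherwise, take a realized profile violating $\sigma^*$, and change it as follows:

- If $e$ is false, raise its degree just enough to make it true.
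- If $\sigma$ is negative, do the same for $f$.
- If $\sigma$ is positive and $f$ is true, lower its degree just enough to make it false.

When $\sigma$ is positive and $e,f$ share a counter, these changes are compatible because $\sigma$ is not valid. No member of $X$, and in particular no $\exists p$, changes its truth value. By (†), the new profile is realized, and it violates $\sigma$. This proves the claim.

By (∗), a projection, intersection or difference of sets over $X$ contains $\sigma^*$ whenever it contains a non-valid $\sigma$. So it is equivalent to its part over $X$, whether or not role inclusions are counted among the consequences.

The operations respect equivalence. By induction, the final set $\Sigma$ computed by **Evaluate** is equivalent to the value of the expression.

Each intermediate set has $O(|X|^2)$ members. Implication between lightweight inclusions is decidable in polynomial time (Casanova et al., 2010). So the whole procedure is polynomial.

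**Step 3: The output is equivalent to $\Sigma$.**

Every output inclusion follows from $\Sigma$. Conversely, group (1) makes all unsatisfiable members of $X$ empty, and so implies the members of $\Sigma$ that mention one. Groups (2) and (3), with the valid inclusions, generate the order on the satisfiable members. Group (4) then gives all their disjointness constraints.

**Step 4: A path criterion.**

Let $\Psi$ be any finite lightweight set equivalent to $\Sigma$, in the same vocabulary. Drop its valid members and replace each other $\sigma$ by $\sigma^*$. By Step 2, this preserves equivalence and does not increase the size. So assume that $\Psi$ is over $X$. By swapping sides, assume also that each negative inclusion with an unsatisfiable basic concept has one on its left.

Form a graph on $X$ whose arcs are the positive members of $\Psi$ and the valid positive inclusions over $X$. For satisfiable $e\in X$, let $\rho_e$ be the least profile making true all concepts reachable from $e$. These are exactly the members of $X$ that are true in $\rho_e$, so $\rho_e$ satisfies the positive members of $\Psi$.

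Moreover, $\rho_e$ lies below any realized profile in which $e$ holds. It therefore satisfies the negative members and the degree condition in (†), and so is realized. For satisfiable $e,f\in X$, we obtain:

(a) If $\Psi\models e\sqsubseteq f$, there is a path from $e$ to $f$.

(b) If $\Psi\models e\sqsubseteq\neg f$, then $\Psi$ has a negative inclusion between a concept reachable from $e$ and one reachable from $f$.

For (b), the profile $\max(\rho_e,\rho_f)$ is not realized. By (†), this can only be because it violates such an inclusion.

**Step 5: Counting.**

We assign a different member of $\Psi$ to each output inclusion.

*Group (1).* An unsatisfiable class $A$ is the left side of some member of $\Psi$. Otherwise, a single individual belonging only to $A$ would be a model.

If $\exists P$ is unsatisfiable, some left side has counter $P$ or $P^-$. Otherwise, a single $P$-edge would be a model.

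For $e=(\ge n\ p)$ of the third kind, take a realized profile in which the preceding member of $X$ with counter $p$ holds. Raise $\#p$ to $n$. In $X$, only $e$ changes its truth value, and by (†) some member of $\Psi$ now fails. All other true members of $X$ are satisfiable. By our choice of sides, the failing inclusion has left side $e$.

These members of $\Psi$ are distinct, and their left sides are unsatisfiable.

*Group (2).* By (a), there is a simple path from the weakest member of each chain to another member of its block. The first arc stays in the block, so it cannot be valid. It is thus a member of $\Psi$, a different one for each chain.

*Group (3).* A path from a block to one immediately above it stays within these two blocks. It uses an arc from the first to the second. When no such arc is valid, that arc is in $\Psi$.

*Group (4).* By (b) and maximality, $\Psi$ has a negative inclusion between the two blocks themselves.

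The members found for groups (2)–(4) mention only satisfiable concepts. They are, respectively, positive within a block, positive between blocks, and negative. So none is counted twice, and $\Psi$ is at least as large as the output. □
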